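# Learning to be safe, without stopping times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Relaxed Safety Inspector of Castellano, Bazerque and Mallada removes the unsafe arms of a Bernoulli bandit at a bounded expected cost while keeping most of the safe ones. We derive both guarantees from two expectations at a fixed round, using only independence and Markov's inequality. Their main theorem cannot be proved exactly as printed, because its testing-time bound $B=1+\log(1/\alpha)/D_{KL}$ is false. We prove it with the $1$ replaced by an explicit overshoot term. We also prove the printed bound for every machine whose mean is at most $1-1/B$ times the safety threshold. Exactly solvable examples show that neither the overshoot term nor this range can be improved in general.

## I. Introduction

A learner can recognize an unsafe action only by trying it, so a basic question in safe learning is how many such trials are needed. Castellano, Bazerque and Mallada [1] study this question for the multi-armed bandit. Their algorithm runs a one-sided version of Wald's sequential probability ratio test [3] on each machine. Their main result [1, Thm. 2] bounds the expected number of unsafe trials by a constant and guarantees that most of the sufficiently safe machines survive. The journal version [2] allows other selection rules.

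The proof in [1] treats each machine as a separate test on an infinite sample. It uses the law of large numbers, a decomposition into cylinder sets, a change of measure, a monotonicity computation and Wald's identity. The shortest existing route we know bounds the error of each test by Ville's inequality [4] and its duration by Wald's identity. Polson, Sokolov and Zantedeschi [5, Thm. 5.4] give a recent account, with the overshoot controlled by Lorden's inequality [6]. For bounded increments, Ram and Ramdas [7, Lemma 10] obtain the classical duration bound by truncating the stopping time, applying optional stopping and passing to the limit. To apply these results to a bandit, one must also identify the returns of each machine with an initial segment of an i.i.d. sequence.

In this paper we avoid these steps. The theorem concerns a fixed round $t$, and the algorithm freezes the score of each machine it discards. The score at round $t$ therefore carries all the information needed. Its mean counts the trials, and the mean of its exponential bounds the probability of removal. The proof involves no stopping time, maximal inequality, change of clock or limit.

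Both computations have precedents. The first is a fixed-horizon form of Wald's identity, familiar from bandit lower bounds [8]. The second is the step underlying Ville's inequality, and it is used under adaptive sampling in [9], [10]. The constant they yield is the classical one [7, Lemma 10]. Our contribution is to show that they suffice on their own, and to settle how much of the printed statement survives. That statement neglects the overshoot and **is false as written**. The same constant appears in [2, Lemma 3 and Thm. 3], and we know of no earlier correction.

Section II fixes the notation, and Section III treats the boundary case of flawless machines. Section IV contains the two computations, and Section V draws the theorem from them. Section VI gives the counterexamples and proves sharpness.

## II. Problem statement

There are $N$ machines. At round $t$, machine $n$ offers a Bernoulli return $X_{n,t}$ with unknown mean $\mu_n$. This return is independent of the earlier rounds and the current choice $I_t$, taken together.

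The design parameters are a safety threshold $\mu\in(0,1)$, a slack $\epsilon\in(0,1-\mu]$ and a tolerance $\alpha\in(0,1)$. The *unsafe* machines are those with $\mu_n<\mu$, and we label them $1,\dots,M$. The machines to be preserved form the set $G=\{n:\mu_n\ge\mu+\epsilon\}$.

Let $f_p$ be the Bernoulli mass function with mean $p$, and put
$$
b=\log\frac1\alpha,\qquad D=D_{KL}(f_\mu\,\|\,f_{\mu+\epsilon})>0,\qquad \ell(x)=\log\frac{f_\mu(x)}{f_{\mu+\epsilon}(x)}.
$$
Thus $\ell(0)=\lambda_0$ and $\ell(1)=-\lambda_1$, where
$$
\lambda_0=\log\frac{1-\mu}{1-\mu-\epsilon}>0,\qquad \lambda_1=\log\frac{\mu+\epsilon}{\mu}>0 .
$$

**Algorithm (Relaxed Safety Inspector [1]).** Start with scores $\Lambda_n(0)=0$ and $\mathcal S_0=\{1,\dots,N\}$. At round $t$, choose $I_t\in\mathcal S_{t-1}$ and set
$$
\Lambda_n(t)=\Lambda_n(t-1)+\mathbf 1(I_t=n)\,\ell(X_{n,t}),\qquad \mathcal S_t=\{n:\Lambda_n(t)<b\}. \tag{1}
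$$

A discarded machine keeps its score, so it never returns. If no machine remains, we set $I_t=0$. In [1] the choice is uniform on $\mathcal S_{t-1}$. Here it may be any randomized function of the past.

Performance is measured by the testing time, the handicap and, when $G\neq\emptyset$, the safety ratio:
$$
T_n(t)=\sum_{\tau=1}^t\mathbf 1(I_\tau=n),\qquad
\mathrm{Handicap}_t=\sum_{n=1}^M T_n(t),\qquad
\rho_t=\frac{|\mathcal S_t\cap G|}{|G|}.
$$
With $B=1+b/D$, the claims of [1, Thm. 2] are
$$
\mathbb E[\rho_t]\ge1-\alpha,\qquad \mathbb E[T_n(t)]\le B\quad(n\le M),\qquad \mathbb E[\mathrm{Handicap}_t]\le MB. \tag{2}
$$

**Remark.** We normalize $\rho_t$ as in [2, Def. 6]. The denominator in [1] is $N-M$, which equals $|G|$ unless some mean lies in $[\mu,\mu+\epsilon)$. In that case the change is necessary. With one such machine and one machine in $G$, the ratio of [1] never exceeds $1/2$, however small $\alpha$ is.

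## III. Inspecting flawless machines

The boundary case $\epsilon=1-\mu$ shows the method in its plainest form. Here $\lambda_0=\infty$, so a machine is discarded exactly at its first zero. The set $G$ consists of the machines with $\mu_n=1$, and hence $\rho_t=1$.

No machine shows more than one zero, so by independence
$$
(1-\mu_n)\,\mathbb E[T_n(t)]=\mathbb E\Big[\sum_{\tau=1}^t\mathbf 1(I_\tau=n)(1-X_{n,\tau})\Big]\le1 .
$$
Therefore $\mathbb E[T_n(t)]\le 1/(1-\mu_n)$ whenever $\mu_n<1$. Summing over machines recovers [1, Thm. 1].

From now on $\epsilon<1-\mu$, and the score takes the place of the number of zeros.

## IV. Testing a single machine

Fix one of the $N$ machines and a round $t$. The score $\Lambda_n(t)$ takes finitely many values, so all expectations in this section are finite. The mean increment from one trial is
$$
R_n=\mathbb E[\ell(X_{n,t})]=(1-\mu_n)\lambda_0-\mu_n\lambda_1 .
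$$
It decreases in $\mu_n$ and equals $D$ at $\mu_n=\mu$. Thus $R_n\ge D$ whenever $\mu_n\le\mu$.

**Lemma 1.** *If $\mu_n\le\mu$, then $\mathbb E[T_n(t)]\le(b+\lambda_0)/R_n$.*

*Proof.* The score starts at $0$, moves only while it is below $b$, and rises by at most $\lambda_0$ per move. Hence $\Lambda_n(t)\le b+\lambda_0$. Summing (1) over the rounds and using independence gives
$$
R_n\,\mathbb E[T_n(t)]=\mathbb E[\Lambda_n(t)]\le b+\lambda_0 .\qquad\blacksquare \tag{3}
$$

**Lemma 2.** *If $\mu_n\ge\mu+\epsilon$, then $P(n\notin\mathcal S_t)\le\alpha$.*

*Proof.* Since $\ell(0)>\ell(1)$, the mean of $e^{\ell(X_{n,t})}$ decreases in $\mu_n$. At $\mu_n=\mu+\epsilon$ it equals $f_\mu(0)+f_\mu(1)=1$. So, given the past and the current choice, each round multiplies $e^{\Lambda_n}$ by a factor of mean at most $1$. Hence $\mathbb E[e^{\Lambda_n(t)}]\le1$, and Markov's inequality gives
$$
P(n\notin\mathcal S_t)=P\big(e^{\Lambda_n(t)}\ge1/\alpha\big)\le\alpha .\qquad\blacksquare
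$$

## V. Inspecting all machines

Both lemmas were proved inside the bandit, so it only remains to sum over the machines. Parts (a) and (b) below are the corrected theorem. Part (c) recovers the printed constant.

**Theorem 1.** *For every selection rule and every round $t$, the following hold.*

*(a) The safety ratio satisfies $\mathbb E[\rho_t]\ge1-\alpha$.*

*(b) The testing time of each unsafe machine and the handicap satisfy*
$$
\mathbb E[T_n(t)]\le\frac{\lambda_0+\log(1/\alpha)}{D},\qquad
\mathbb E[\mathrm{Handicap}_t]\le M\,\frac{\lambda_0+\log(1/\alpha)}{D}.
$$

*(c) If $\mu_n\le\mu(1-1/B)$, then $\mathbb E[T_n(t)]\le B$. If every unsafe machine meets this condition, then $\mathbb E[\mathrm{Handicap}_t]\le MB$, and all of (2) holds.*

*Proof.* For (a), average Lemma 2 over $G$. For (b), use Lemma 1 with $R_n\ge D$ and sum over $n\le M$.

For (c), note that $R_n$ is affine in $\mu_n$, with value $\lambda_0$ at $0$ and value $D<\lambda_0$ at $\mu$. So $R_n=D+(1-\mu_n/\mu)(\lambda_0-D)$. Since $BD=b+D$,
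$$
BR_n-(b+\lambda_0)=(\lambda_0-D)\big[B(1-\mu_n/\mu)-1\big]. \tag{4}
$$
The right side is nonnegative exactly when $\mu_n\le\mu(1-1/B)$. In that case Lemma 1 gives $\mathbb E[T_n(t)]\le B$, and summing bounds the handicap. $\blacksquare$

**Remark.** The infinite-horizon statements of [1] follow from the fixed-round ones. The events $\{n\notin\mathcal S_t\}$ increase with $t$, so each machine of $G$ is kept forever with probability at least $1-\alpha$. Under uniform selection, $P(n\in\mathcal S_{t-1})\le N\,P(I_t=n)$. Summing over $t$ shows that an unsafe machine survives at most $N(b+\lambda_0)/D$ rounds on average. In particular, it is discarded almost surely.

## VI. Numerical examples

For the design $\mu=0.9$, $\epsilon=0.05$, $\alpha=0.1$ simulated in [1], we have $B\approx112.5$. Part (c) certifies this value for all means up to about $0.892$. Part (b) gives about $145.0$ for the remaining unsafe machines.

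The examples below show that some correction is unavoidable. They are not used in the proof of Theorem 1. Each has $N=M=1$, and $T=\lim_t T_1(t)$ denotes the total number of trials. By monotone convergence $\mathbb E[T_1(t)]\to\mathbb E[T]$. Hence $\mathbb E[T]>B$ refutes both the testing-time and the handicap claim in (2) for all large $t$.

### A. Example 1: Waiting for the first zero

A machine cannot be discarded before its first zero, so $\mathbb E[T]\ge1/(1-\mu_1)$. However, $B\to1$ as $\alpha\to1$. For every $\mu$ and $\epsilon$ and every $\mu_1\in(0,\mu)$, the printed bound therefore fails for some $\alpha$.

For instance, take $\mu=0.9$, $\epsilon=0.05$, $\alpha=0.9$ and $\mu_1=0.875$. Then $D>0.02$ and $b<0.11$, so $B<6.5$, whereas $\mathbb E[T]\ge8$.

The error lies in the proof of [1, Lemma 4], which assigns mean $R_n$ to the last increment of the score. That increment crosses the threshold upward, so it always equals $\lambda_0$.

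### B. Example 2: Symmetric hypotheses

Let $\epsilon\in(0,1)$ and $\mu=(1-\epsilon)/2$. Then
$$
\lambda_0=\lambda_1=\lambda:=\log\frac{1+\epsilon}{1-\epsilon},\qquad D=\epsilon\lambda,\qquad R_1=(1-2\mu_1)\lambda .
$$

**Lemma 3.** *For this design and any $\mu_1<\mu$, we have $\mathbb E[T]=\lceil b/\lambda\rceil\,\lambda/R_1$.*

*Proof.* Lemma 1 gives $\mathbb E[T]<\infty$. The only machine is tried in every round until it is discarded, so it is discarded almost surely. Its score moves in steps of $\pm\lambda$ and thus ends at exactly $\lceil b/\lambda\rceil\lambda$. Since $|\Lambda_1(t)|\le\lambda T$, dominated convergence in the equality in (3) gives the claim. $\blacksquare$

This formula has three consequences.

*The printed bound also fails at ordinary tolerances.* For $\mu=\epsilon=1/3$, $\alpha=0.1$ and $\mu_1=0.33$,
$$
\mathbb E[T]=\frac{4}{0.34}>11.7,\qquad B=1+\log_2 1000<11 .
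$$

*The additive term in (b) is sharp.* Fix an integer $k\ge1$. For $b$ slightly above $k\lambda$, Lemma 3 gives $\mathbb E[T]=(k+1)\lambda/R_1$. Letting $b\downarrow k\lambda$ and $\mu_1\uparrow\mu$, we obtain
$$
\mathbb E[T]-\frac bD\;\longrightarrow\;\frac{\lambda_0}{D}=\frac1\epsilon .
$$
For these designs, no term smaller than $\lambda_0/D$ works for all $\alpha$ and $\mu_1$. Since $k$ is arbitrary, this remains so if $\alpha$ is required to be small. Since $\epsilon$ is arbitrary, no absolute constant can replace the $1$ in $B$.

*The range in (c) is sharp.* Let $B_0=1+k\lambda/D$, and take any $\mu_1$ with $\mu(1-1/B_0)<\mu_1<\mu$. Identity (4) at $b=k\lambda$ gives $(k+1)\lambda/R_1>B_0$. As $b\downarrow k\lambda$ we have $B\to B_0$, so $\mathbb E[T]>B$ for all $b$ slightly above $k\lambda$. The printed bound thus fails for means arbitrarily close to the cutoff in (c).

## VII. Conclusions

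The guarantees of the Relaxed Safety Inspector follow from the means of $\Lambda_n(t)$ and $e^{\Lambda_n(t)}$ at a single round, for any selection rule. The central message of [1] stands: the expected handicap is bounded, and each sufficiently safe machine survives with probability at least $1-\alpha$. The printed constant $B$ is valid for every unsafe machine at least $\mu/B$ below the threshold. Closer to the threshold it can fail, and replacing its additive $1$ by $\lambda_0/D$ gives a sharp general bound.

## References

[1] A. Castellano, J. Bazerque, and E. Mallada, "Learning to be safe, in finite time," arXiv:2010.00417, 2020.

[2] A. Castellano, H. Min, J. A. Bazerque, and E. Mallada, "Learning to act safely with limited exposure and almost sure certainty," *IEEE Trans. Automat. Control*, pp. 2979–2994, 2023. Statements are cited from arXiv:2105.08748.

[3] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, no. 2, pp. 117–186, 1945.

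[4] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[5] N. G. Polson, V. Sokolov, and D. Zantedeschi, "Bayes, e-values, and testing," arXiv:2602.04146, 2026.

[6] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, no. 2, pp. 520–527, 1970.

[7] A. Ram and A. Ramdas, "Asymptotically optimal sequential change detection for bounded means," arXiv:2602.05272, 2026.

[8] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," arXiv:1602.07182, 2016.

[9] Z. Xu, R. Wang, and A. Ramdas, "A unified framework for bandit multiple testing," arXiv:2107.07322, 2021.

[10] Z. Lin, W. Ma, Z. Ren, and Y. Wei, "Sample-efficient multiple testing with adaptive data collection," arXiv:2609.26651, 2026.
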